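\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Random perturbation of singular vectors]{Random perturbation of singular vectors: Optimal bounds for concentrated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke, Vu and Wang improved the Davis--Kahan--Wedin theorem for a low rank matrix $A$ and random noise $E$, assuming only that the forms $u^\T Ev$ have tails of order $\exp(-ct^\gamma)$. They asked whether their bound is optimal. We show that for $\gamma<2$ each of its three terms can be polynomially too large, and we find the optimal replacement. For every matrix $A$, every $\gamma$ and every confidence level, we determine up to constants the noise level at which the first singular vector can be lost, and its largest possible rotation below that level. For $\gamma\ge 2$ we do the same for any block of consecutive singular vectors. For low rank matrices we treat arbitrary sets of singular values under arbitrary moment assumptions, with optimal dependence on the parameters. No independence is assumed, and two moments suffice.
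\end{abstract}

\maketitle

\section{Introduction}

Let $A=U\Sigma V^\T$ be a singular value decomposition of a real $n\times n$ matrix, $n\geq2$. Write $\sigma_1\ge\dots\ge\sigma_n$ for the singular values, and $u_i$, $v_i$ for the columns of $U$, $V$. Principal component analysis and low rank approximation use a few of these vectors, which in practice must be computed from a noisy matrix $A+E$. We denote the singular values and vectors of $A+E$ by $\sigma_i'$, $u_i'$, $v_i'$.

We state everything for right singular vectors of square matrices. Left singular vectors are handled by transposition, and all upper bounds extend to rectangular matrices by padding with zeros.

\subsection{The perturbation problem}
For $S\subset[n]:=\{1,\dots,n\}$, let $V_S$ and $V_S'$ be the spans of $\{v_i\}_{i\in S}$ and $\{v_i'\}_{i\in S}$. Their distance is
$$\sin\angle(V_S,V_S'):=\|P_{V_S}-P_{V_S'}\|,$$
where $P_W$ is the orthogonal projection onto $W$ and $\|\cdot\|$ is the spectral norm. The theorems of Davis and Kahan \cite{DK} and Wedin \cite{W} give
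$$\sin\angle(v_1,v_1')\le 2\|E\|/\delta,\qquad \delta:=\sigma_1-\sigma_2.$$
This has the right order if nothing is known about $E$ except its norm.

\subsection{The random setting}
O'Rourke, Vu and Wang \cite{OVW} call a random matrix $E$ \emph{$(C_1,c_1,\gamma)$-concentrated} if $\Prob(|u^\T Ev|>t)\le C_1\exp(-c_1t^\gamma)$ for all fixed unit vectors $u,v$ and all $t>0$. The entries may be dependent. At a fixed confidence level their main theorem reads as follows.

\begin{theorem}[\cite{OVW}]\label{thm:ovw}
Let $A$ have rank $r$ and let $E$ be $(C_1,c_1,\gamma)$-concentrated. For each $\eps>0$ there is $C_0=C_0(\eps,C_1,c_1,\gamma)$ such that, with probability at least $1-\eps$,
\begin{equation}\label{eq:ovw}
\sin\angle(v_1,v_1')\le C_0\left(\frac{r^{1/\gamma}}{\delta}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta}\right).
\end{equation}
\end{theorem}

They prove a similar bound for $V_{[k]}$, with an extra factor $\sqrt k$, and leave the following questions open.

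\begin{question}\label{q1}
Is \eqref{eq:ovw} optimal? Is its third term needed?
\end{question}

\begin{question}\label{q2}
Can the factor $\sqrt k$ be removed? What is the optimal bound for an arbitrary set $S$?
\end{question}

We address both questions under the hypothesis of Theorem \ref{thm:ovw} and under weaker ones. Here is the simplest case of our results.

\begin{theorem}\label{thm:simple}
There are absolute constants $c,C>0$ with the following property. Let $A$ be any matrix with $\sigma_1>\sigma_2$, let $0<\eps\le1/2$, and put
$$T:=\sum_{i\ge2}\frac1{\sigma_1-\sigma_i},\qquad F:=\bigg(\sum_{i\ge2}\frac1{(\sigma_1-\sigma_i)^2}\bigg)^{1/2}.$$
Consider all random matrices $E$ with $\E(u^\T Ev)^2\le1$ for all unit vectors $u,v$.
\begin{enumerate}
\item[(i)] If $T\le c\sqrt\eps$, then every such $E$ satisfies $\sin\angle(v_1,v_1')\le CF/\sqrt\eps$ with probability at least $1-\eps$. Some such $E$ satisfies $\sin\angle(v_1,v_1')\ge cF/\sqrt\eps$ with probability at least $\eps$.
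\item[(ii)] If $T\ge C\sqrt\eps$, then for some such $E$ we have $v_1'\perp v_1$ with probability at least $\eps$.
\end{enumerate}
\end{theorem}

For example, let $E=\xi\zeta^\T$ with independent standard Gaussian vectors $\xi,\zeta$. This matrix is concentrated with $\gamma=1$, and its norm has order $n$. Fix $r$ and $\eps$, and let $\sigma_1=n^{5/4}$ and $\delta=n^{1/2}$. The right side of \eqref{eq:ovw} then has order $n^{1/4}$, while Theorem \ref{thm:simple} gives $O(n^{-1/2})$.

The theorem also reveals a jump. Suppose that $\sigma_2=\dots=\sigma_n$ and that $\eps$ is fixed. When $\delta$ is a large multiple of $n$, the worst sine has order $n^{-1/2}$. When $\delta$ is a small multiple of $n$, it equals $1$.

\subsection{Preliminaries: Models of random noise}
We describe the noise by moments. Write $\|Z\|_p:=(\E|Z|^p)^{1/p}$.

\begin{definition}
A \emph{profile} is a nondecreasing function $\psi:[2,\infty)\to(0,\infty]$ with $\psi(2)<\infty$. A random matrix $E$ is \emph{$\psi$-concentrated} if $\|u^\T Ev\|_p\le\psi(p)$ for all unit vectors $u,v$ and all $p\ge2$.
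\end{definition}

\begin{fact}\label{fact:equiv}
A $(C_1,c_1,\gamma)$-concentrated matrix is $Lp^{1/\gamma}$-concentrated. Conversely, if $C_1>1$, then every $\lambda p^{1/\gamma}$-concentrated matrix is $(C_1,c_1,\gamma)$-concentrated. Here $L,\lambda>0$ depend only on $C_1,c_1,\gamma$.
\end{fact}

The first claim follows by integrating the tail. For the second, Markov's inequality bounds the tail by $\min\{1,\exp(2-(t/e\lambda)^\gamma)\}$; raise this bound to the power $\min\{1,\frac12\log C_1\}$ and take $\lambda$ small. Thus the profile $p^{1/\gamma}$ describes the noise of \cite{OVW} up to scaling.

Profiles also encode norm bounds. Letting $p\to\infty$ shows that $E$ is $\min\{\psi,B\}$-concentrated exactly when it is $\psi$-concentrated and $\|E\|\le B$ almost surely.

From now on fix a profile $\psi$ and $0<\eps\le1/2$, and put $\tau:=2+\log(1/\eps)$. Our object of study is the \emph{worst rotation}
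$$\cR_S(A):=\sup\big\{t:\ \Prob(\sin\angle(V_S,V_S')\ge t)\ge\eps\text{ for some $\psi$-concentrated }E\big\}.$$
Every $\psi$-concentrated $E$ satisfies $\sin\angle(V_S,V_S')\le\cR_S(A)$ with probability at least $1-\eps$. Any smaller bound fails with probability at least $\eps$ for some such $E$. Our upper bounds hold for every measurable choice of singular vectors of $A+E$. In our lower bounds these vectors are unique up to sign on the relevant event, and $\E E=0$.

The noise will enter only through the function
\begin{equation}\label{eq:kappa}
\kappa(a,b):=\inf_{p\ge2}\ \eps^{-1/p}\psi(p)\sqrt{(1+a/p)(1+b/p)},\qquad a,b\ge0,
\end{equation}
which measures how large an $a\times b$ block of $E$ can be. It is symmetric and nondecreasing, and $\kappa(ta,b)\le\sqrt t\,\kappa(a,b)$ for $t\ge1$. For the usual profiles it splits into a product.

\begin{definition}\label{def:factor}
A \emph{weight} is a nondecreasing function $f$ on $\{0,1,2,\dots\}$ with $f(0)=0<f(1)$ such that $\Delta_f(i):=f(i)^2-f(i-1)^2$ is nonincreasing. Weights $f,g$ are \emph{factors} of $(\psi,\eps)$, with constant $K\ge1$, if
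\begin{align}
\kappa(a,b)&\le Kf(a)g(b)&&\text{for integers }a\ge b\ge1,\label{eq:F1}\\
f(\lceil p\rceil)g(\lceil p\rceil)&\le K\eps^{-1/p}\psi(p)&&\text{for }p\ge2.\label{eq:F2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:table}
The following profiles have the indicated factors, listed for $a\ge1$.
$$\begin{array}{clll}
&\psi(p)&f(a)&g(a)\\[3pt]
\mathrm{(a)}&\min\{p^{1/\gamma},B\},\ \gamma\ge2,\ B\le\infty&\min\{(a+\tau)^{1/\gamma},B\}&1\\
\mathrm{(b)}&p^{1/\gamma},\ 1\le\gamma\le2&\sqrt{a+\tau}&(a+\tau)^{1/\gamma-1/2}\\
\mathrm{(c)}&p^{1/\gamma},\ 0<\gamma\le1&\sqrt{a+\tau}&\tau^{1/\gamma-1}\sqrt{a+\tau}\\
\mathrm{(d)}&1\text{ on }[2,p_0],\ \infty\text{ beyond}&\sqrt a&\eps^{-1/p_0}\sqrt a\\
\mathrm{(e)}&\sqrt{p+p^2/m},\ m\ge1&\sqrt{a+\tau}&\sqrt{1+(a+\tau)/m}
\end{array}$$
The constant $K$ depends only on $\gamma$ in \textup{(c)} and only on $p_0$ in \textup{(d)}. Otherwise it is absolute.
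\end{lemma}

This is proved in Section \ref{sec:conc}. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute, except that they may depend on $K$ when factors are assumed.

\section{Main results}

For a weight $f$ and a finite list $0<d_1\le d_2\le\cdots$, put
\begin{equation}\label{eq:T}
T_q(f):=\sum_i\frac{\Delta_f(i)}{d_i^{\,q}},\qquad q=1,2.
\end{equation}
Our first result is the optimal form of Theorem \ref{thm:ovw}. It makes no assumption on the rank, and by Lemma \ref{lem:table} it covers every $\gamma>0$.

\begin{theorem}\label{thm:main}
Suppose $(\psi,\eps)$ has factors $f,g$. Let $A$ be any matrix with $\sigma_1>\sigma_2$. With the list $d_i:=\sigma_1-\sigma_{i+1}$, $1\le i<n$, define
$$\Theta:=T_1(f)\,T_1(g),\qquad \rho:=g(1)\Big(\sqrt{T_2(f)}+T_1(f)\sqrt{T_2(g)}\Big).$$
If $\Theta\le c$, then $\cR_{\{1\}}(A)\asymp\rho$. If $\Theta\ge C$, then $\cR_{\{1\}}(A)=1$, and the supremum is attained.
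\end{theorem}

Theorem \ref{thm:simple} is case (d) with $p_0=2$. There $\Theta=T^2/\eps$ and $\rho=(1+\sqrt\Theta)F/\sqrt\eps$.

For matrices of low rank we can allow every profile and every set of singular values.

\begin{theorem}\label{thm:subspace}
Let $\psi$ be any profile. Let $A$ have rank $r$, and let $S\subset[r]$ have $k\ge1$ elements. Put $\sigma:=\min_{i\in S}\sigma_i$, and suppose that the distance $\delta$ between $\{\sigma_i:i\in S\}$ and $\{\sigma_i:i\notin S\}\cup\{0\}$ is positive. Define
\begin{align*}
\Theta&:=\frac{\kappa(r,r)}{\delta}+\frac{\kappa(n,n)}{\sigma}+\frac{\kappa(r,n)^2}{\sigma\delta},\\
\rho&:=\frac{\kappa(k,r-k)}{\delta}+\frac{\kappa(k,n)}{\sigma}+\frac{\kappa(k,n)\,\kappa(r-k,n)}{\sigma\delta}.
\end{align*}
\begin{enumerate}
\item[(i)] If $\Theta\le c$, then $\cR_S(A)\le C\rho$. More precisely, let $E$ be $\psi$-concentrated, and form $\hat\Theta,\hat\rho$ by replacing each $\kappa$ with $\min\{\kappa,\|E\|\}$. Then
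$$\Prob\big(\hat\Theta\le c\ \text{ and }\ \sin\angle(V_S,V_S')>C\hat\rho\big)<\eps.$$
\item[(ii)] Suppose that $k<r\le n/2$, $S=[k]$, $\sigma_1=\dots=\sigma_k$ and $\sigma_{k+1}=\dots=\sigma_r$. If $\Theta\le c$, then $\cR_S(A)\ge c\rho$. If $\Theta\ge C$ and $k\le r/2$, then $\cR_S(A)=1$.
\end{enumerate}
\end{theorem}

So for $2k\le r\le n/2$, both the hypothesis and the conclusion of (i) are optimal as functions of $n,r,k,\sigma,\delta,\psi$ and $\eps$. In this sense the theorem answers Question \ref{q2}.

To compare with \eqref{eq:ovw}, put
$$\alpha:=\min\{1/2,1/\gamma\},\qquad\beta:=\min\{1/2,1/\gamma-\alpha\}.$$
For $\psi(p)=p^{1/\gamma}$ and fixed $\eps$, Lemma \ref{lem:table} gives $\kappa(a,b)=O(a^\alpha b^\beta)$ for $a\ge b\ge1$. Taking $S=\{1\}$ in Theorem \ref{thm:subspace} yields the following.

\begin{corollary}\label{cor:gamma}
In the setting of Theorem \ref{thm:ovw}, write $\langle t\rangle:=\min\{t,\|E\|\}$. There are $c_0,C_0>0$, depending only on $\eps,C_1,c_1,\gamma$, such that the following holds with probability at least $1-\eps$. If
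$$\frac{r^{\alpha+\beta}}{\delta}+\frac{\|E\|}{\sigma_1}+\frac{\langle n^\alpha r^\beta\rangle^2}{\sigma_1\delta}\le c_0,$$
then
$$\sin\angle(v_1,v_1')\le C_0\left(\frac{r^\alpha}{\delta}+\frac{\langle n^\alpha\rangle}{\sigma_1}+\frac{\langle n^\alpha\rangle\langle n^\alpha r^\beta\rangle}{\sigma_1\delta}\right).$$
\end{corollary}

The hypothesis holds whenever the bracket in \eqref{eq:ovw} is at most $c_0$, and no term of the conclusion exceeds its counterpart in \eqref{eq:ovw}. Hence the corollary contains Theorem \ref{thm:ovw}.

For $\gamma<2$ it improves all three terms. When $1\le\gamma<2$, for instance, $\|E\|$ can have order $n^{1/\gamma}$, and the numerators $r^{1/\gamma}$, $n^{1/\gamma}$, $n^{2/\gamma}$ drop to
$$\sqrt r,\qquad\sqrt n,\qquad n\,r^{1/\gamma-1/2}.$$
By Theorem \ref{thm:subspace}(ii) these orders are attained. For $\gamma\ge2$, the same result with $\psi=\min\{p^{1/\gamma},B\}$ and $r^{1/\gamma}\le B\le n^{1/\gamma}$ shows that all three terms of \eqref{eq:ovw} are needed if one knows only $r,\sigma_1,\delta$ and $\|E\|$. This answers Question \ref{q1}.

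When $\gamma\ge2$ there is no jump, and we can find the worst rotation of any block of consecutive singular vectors of any matrix.

\begin{theorem}\label{thm:interval}
Let $\psi$ and $f$ be as in Lemma \ref{lem:table}\textup{(a)}, and let $A$ be any matrix. Let $S=\{j,\dots,l\}\ne[n]$ and $\partial S:=\{j-1,l\}\cap[n-1]$. For $k\in\partial S$, assume that $\delta_k:=\sigma_k-\sigma_{k+1}>0$, put $\mu_k:=(\sigma_k+\sigma_{k+1})/2$, and define
$$\rho_k:=\sqrt{T_2(f)}+T_1(f)/\delta_k$$
using the increasing rearrangement of $(|\sigma_i-\mu_k|)_{i\le n}$. Then, with absolute constants,
$$\cR_S(A)\asymp\min\Big\{1,\sum_{k\in\partial S}\rho_k\Big\}.$$
\end{theorem}

For the sub-Gaussian profile $\psi(p)=\sqrt p$ this says
$$\cR_{[k]}(A)\asymp\min\bigg\{1,\ \frac{\sqrt{\tau}}{\delta_k}+\Big(\sum_{i=1}^n\frac1{(\sigma_i-\mu_k)^2}\Big)^{1/2}+\frac1{\delta_k}\sum_{i=1}^n\frac1{|\sigma_i-\mu_k|}\bigg\}.$$

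\begin{remark}
We do not obtain a formula for each individual matrix $A$ in three cases: when $S$ is not an interval; when $\gamma<2$ and $S\ne\{1\}$; and when $\gamma<2$ and a norm bound is also imposed. Theorem \ref{thm:subspace} applies in these cases, but we claim its optimality only in terms of the parameters listed above.
\end{remark}

\subsection{Related results}
Theorem \ref{thm:ovw} strengthened an earlier result of Vu \cite{V}. For general noise, the closest later bound that we know is due to K.~Wang \cite[Theorem 9]{KW}. Let $U_r,V_r$ consist of the first $r$ columns of $U,V$. If $\|U_r^\T EV_r\|\le L\le\delta_k/2$ and $\|E\|\le B$, that bound is
$$\sin\angle(V_{[k]},V'_{[k]})\le2\sqrt k\Big(\frac L{\delta_k}+\frac{2B^2}{\sigma_k\delta_k}\Big)\mathbf 1_{\{k<r\}}+\frac{2B}{\sigma_k}.$$
Theorem \ref{thm:subspace} removes $\sqrt k$, allows any $S$, and replaces $L$ and $B$ in the conclusion by norms of smaller blocks. Tran and Vu \cite{TV1,TV2} use contour integrals to obtain deterministic bounds in terms of $\|E\|$ and the interaction of $E$ with the eigenvectors of $A$. General index sets are considered in \cite{TV1}, and \cite{TV2} assumes a gap of at least $4\|E\|$.

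More can be said when the entries are independent. For iid Gaussian noise the third term of \eqref{eq:ovw} can be dropped under a gap condition \cite{OVW2,KW}. Those results concern a smaller class of noise, and ours neither contain nor contradict them. Liu, Wang and Wang \cite{LWW} found that unequal variances produce a bias of the same type as the third term. The need for such a term when $\gamma=2$ is therefore already visible in their work.

The sums $T$ and $F$ appear in the work of Zhong \cite{Z}. For sub-Gaussian noise with independent entries in the eigenbasis of $A$, he proves the bound $O(F\sqrt{\log n})$ under conditions such as $T\log n\le c$. Theorem \ref{thm:simple} shows that $T$ and $F$ are exactly the right quantities when only second moments are known.

Several of our tools are borrowed. The splitting into signal and null spaces follows \cite{OVW}. Weighting the noise by the square root of the reduced resolvent is the method of Wahl \cite{Wa} and Jirak and Wahl \cite{JW}; see also \cite{Z}. The averaging in Lemma \ref{lem:block} is the classical computation of $p$-summing norms of Euclidean spaces \cite{G}; see \cite{LN} for comparisons of weak and strong moments in general norms. The estimate for Rademacher sums in Lemma \ref{lem:signs} is the easy half of Hitczenko's inequality \cite{H}. The case $y=0$ of Lemma \ref{lem:perron} is close to \cite[Theorem 2.2]{Z}.

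\section{Overview and outline}

Noise can move $v_1$ in two ways. It can lift another direction above $\sigma_1$, in which case $v_1$ is lost. This involves large blocks of $E$ and is governed by $\Theta$. Otherwise it can only tilt $v_1$. Every contribution to the tilt passes through the action of $E$ on the first pair of singular vectors, that is, through a block with a single row or column. When $\gamma<2$, thin blocks are much smaller than square ones, which explains both the improvement and the jump.

For the lower bounds we conjugate a fixed matrix $xy^\T+yx^\T$ by random signs in the singular basis of $A$. The signs make the noise concentrated but do not affect the angle. When $x$ and $y$ are nonnegative, the Perron--Frobenius theorem rules out cancellation between the terms of $\rho$.

Section \ref{sec:tools} contains the probabilistic estimates, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:conc} constructs concentrated matrices and proves the lower bounds. Section \ref{sec:app} gives an application.

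\section{Preliminary tools}\label{sec:tools}

We use the symmetric matrices
$$H:=\begin{bmatrix}0&A\\A^\T&0\end{bmatrix},\qquad X:=\begin{bmatrix}0&E\\E^\T&0\end{bmatrix}.$$
The eigenvalues of $H$ are $\pm\sigma_i$, and $w_i:=(u_i,v_i)/\sqrt2$ is a unit eigenvector for $\sigma_i$. Define $w_i'$ for $H+X$ in the same way. Let $P_S$ and $P_S'$ project onto the spans of $\{w_i\}_{i\in S}$ and $\{w_i'\}_{i\in S}$. The lower right block of $P_S$ is $\frac12P_{V_S}$, and the two projections have the same rank. Hence
\begin{equation}\label{eq:dilate}
\sin\angle(V_S,V_S')\le2\|P_S-P_S'\|=2\|(I-P_S)P_S'\|.
\end{equation}
We have $\|X\|=\|E\|$. If $E$ is $\psi$-concentrated, then so is $X$, since for unit vectors $x=(x_1,x_2)$ and $y=(y_1,y_2)$,
$$\|x^\T Xy\|_p\le\psi(p)\big(\|x_1\|\|y_2\|+\|y_1\|\|x_2\|\big)\le\psi(p).$$

In the rest of this section $E$ is $\psi$-concentrated, $\Omega$ is any event with $\Prob(\Omega)\ge\eps$, and $\E_\Omega$ denotes expectation conditional on $\Omega$.

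\begin{lemma}\label{lem:block}
If $P,Q$ are fixed orthogonal projections of ranks at most $a,b$, then $\E_\Omega\|PXQ\|^2\lesssim\kappa(a,b)^2$.
\end{lemma}

\begin{proof}
We may assume that the ranks equal $a,b\ge1$. Let $\xi,\zeta$ be uniform unit vectors in the ranges of $P,Q$, independent of each other and of $X$. A standard Gaussian vector $\eta\in\R^a$ has independent length and direction. Therefore, for a unit vector $u$ in the range of $P$,
$$\|\xi^\T u\|_p=\frac{\|\eta_1\|_p}{\big\|\|\eta\|\big\|_p}\gtrsim\sqrt{\frac p{a+p}},$$
and similarly for $\zeta$. If $M=PMQ$ is fixed and $v$ is its first right singular vector, then $\|M\zeta\|\ge\|M\|\,|v^\T\zeta|$. Integrating over $\xi$ and then over $\zeta$ gives
$$\|M\|\lesssim\sqrt{(1+a/p)(1+b/p)}\ \|\xi^\T M\zeta\|_p.$$
Apply this to $M=PXQ$. By Fubini's theorem,
$$\big\|\|PXQ\|\big\|_p\lesssim\psi(p)\sqrt{(1+a/p)(1+b/p)}.$$
Finally, $(\E_\Omega Z^2)^{1/2}\le(\E_\Omega|Z|^p)^{1/p}\le\eps^{-1/p}\|Z\|_p$ for every random variable $Z$. Take the infimum over $p$.
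\end{proof}

We will take $\Omega$ to be the event on which a claimed bound fails, and use the following consequence of Markov's inequality. This avoids a union bound over the scales of the spectrum.

\begin{fact}\label{fact:point}
Suppose that at most six nonnegative random variables $Z_i$ satisfy $\E_\Omega Z_i\le b_i$. Then at some point of $\Omega$ we have $Z_i\le7b_i$ for all $i$.
\end{fact}

For a list $(d_i)$, let $N(t):=\#\{i:d_i\le t\}$. Since $f(N(t))^2=\sum_{d_i\le t}\Delta_f(i)$, we have
\begin{equation}\label{eq:integral}
T_q(f)=q\int_0^\infty\frac{f(N(t))^2}{t^{q+1}}\,dt\ \ge\ \frac12\sum_{\nu\in\mathbb Z}\frac{f(N(2^\nu t_0))^2}{(2^\nu t_0)^q}\qquad(t_0>0).
\end{equation}

\begin{lemma}\label{lem:weighted}
Suppose $(\psi,\eps)$ has factors $f,g$. Let $D$ be a fixed positive semidefinite matrix with at most $3N(t)$ eigenvalues in $(0,t]$ for each $t>0$, and let $R$ be its pseudoinverse. Then, for $q,q'\in\{1,2\}$ and a fixed unit vector $w$,
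\begin{align*}
\E_\Omega\|R^{q/2}XR^{q'/2}\|^2&\lesssim T_q(f)T_{q'}(g)+T_q(g)T_{q'}(f),\\
\E_\Omega\|R^{q/2}Xw\|^2&\lesssim g(1)^2\,T_q(f).
\end{align*}
\end{lemma}

\begin{proof}
Let $Q_\nu$ be the spectral projection of $D$ for $(2^{\nu-1},2^\nu]$, and put $N_\nu:=N(2^\nu)$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Thus
$$\|R^{q/2}XR^{q'/2}\|^2\le16\sum_{\nu,\nu'}2^{-q\nu-q'\nu'}\|Q_\nu XQ_{\nu'}\|^2.$$
By Lemma \ref{lem:block} and \eqref{eq:F1},
$$\E_\Omega\|Q_\nu XQ_{\nu'}\|^2\lesssim f(N_\nu)^2g(N_{\nu'})^2+g(N_\nu)^2f(N_{\nu'})^2.$$
Summing with \eqref{eq:integral} proves the first bound. The second follows in the same way from $\E_\Omega\|Q_\nu Xw\|^2\lesssim f(N_\nu)^2g(1)^2$.
\end{proof}

\section{Proof of the upper bounds in Theorems \ref{thm:main}, \ref{thm:subspace}, and \ref{thm:interval}}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
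Let $\delta=d_1$, and suppose that $\Omega:=\{\sin\angle(v_1,v_1')\ge t\}$ has probability at least $\eps$. We must show that $t\lesssim\rho$.

The kernel of $D:=\sigma_1I-H$ is spanned by $w_1$. Its other eigenvalues are $d_1,\dots,d_{n-1}$ and $n$ numbers that are at least $\sigma_1\ge d_{n-1}$. Since $2n-1\le3(n-1)$, Lemma \ref{lem:weighted} applies. Note also that $f(1)g(1)\le\delta\sqrt\Theta$. By Lemmas \ref{lem:block} and \ref{lem:weighted} and Fact \ref{fact:point}, there is a point of $\Omega$ at which
\begin{gather*}
|w_1^\T Xw_1|\lesssim\delta\sqrt\Theta,\qquad\|R^{1/2}XR^{1/2}\|\lesssim\sqrt\Theta,\\
\|RXR^{1/2}\|\lesssim\sqrt{T_2(f)T_1(g)}+\sqrt{T_2(g)T_1(f)},\\
\|R^{q/2}Xw_1\|\lesssim g(1)\sqrt{T_q(f)}\qquad(q=1,2).
\end{gather*}
We work at this point. For $c$ small, the first two quantities are at most $\delta/4$ and $1/4$. Hence $\sigma_1'\ge w_1^\T(H+X)w_1\ge\sigma_1-\delta/4$, so $\sigma_1'I-H\succeq\frac34D$ on $w_1^\perp$.

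Write $w_1'=aw_1+y$ with $y\perp w_1$ and $|a|\le1$. The eigenvector equation gives
\begin{equation}\label{eq:eig}
(\sigma_1'I-H)y=(I-w_1w_1^\T)X(aw_1+y).
\end{equation}
Put $b:=\|D^{1/2}y\|$, and note that $y=R^{1/2}D^{1/2}y$. Taking the inner product of \eqref{eq:eig} with $y$, we get $\frac34b^2\le b\|R^{1/2}Xw_1\|+\frac14b^2$. Thus $b\le2\|R^{1/2}Xw_1\|$. As $H$ commutes with $D$, \eqref{eq:eig} also gives
\begin{align*}
\|y\|&\le\tfrac43\big(\|RXw_1\|+\|RXR^{1/2}\|\,b\big)\\
&\lesssim g(1)\Big((1+\sqrt\Theta)\sqrt{T_2(f)}+T_1(f)\sqrt{T_2(g)}\Big)\lesssim\rho.
\end{align*}
By \eqref{eq:dilate}, $t\le2\|y\|\lesssim\rho$.
\end{proof}

For Theorem \ref{thm:subspace} we first locate the singular values. Let $A$ have rank $r$, and put $\Pi:=P_{[r]}$. The next two statements are deterministic.

\begin{lemma}\label{lem:values}
For $i\le r$ and $s>0$,
$$\sigma_i-\|\Pi X\Pi\|\le\sigma_i'\le\max\big\{\sigma_i+\|\Pi X\Pi\|+\|X\Pi\|^2/s,\ \ s+\|X\|\big\}.$$
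\end{lemma}

\begin{proof}
The number $\sigma_i'$ is the $i$-th largest eigenvalue of $H+X$. The lower bound follows from the minimax principle applied to the span of $w_1,\dots,w_i$. For the upper bound, note that $H\preceq H\Pi$, and that $2|x^\T Xy|\le\|X\Pi\|^2\|x\|^2/s+s\|y\|^2$ whenever $x=\Pi x$. Therefore
$$H+X\preceq H\Pi+\big(\|\Pi X\Pi\|+\|X\Pi\|^2/s\big)\Pi+(s+\|X\|)(I-\Pi).$$
Compare the $i$-th largest eigenvalues of the two sides.
\end{proof}

\begin{proposition}\label{prop:det}
Let $S,\sigma,\delta$ be as in Theorem \ref{thm:subspace}, and put $P:=P_S$ and $Q:=\Pi-P$. If
\begin{equation}\label{eq:small}
\frac{\|\Pi X\Pi\|}\delta+\frac{\|X\|}\sigma+\frac{\|X\Pi\|^2}{\sigma\delta}\le\frac1{100},
\end{equation}
then
$$\sin\angle(V_S,V_S')\lesssim\frac{\|QXP\|}\delta+\frac{\|XP\|}\sigma+\frac{\|XP\|\,\|XQ\|}{\sigma\delta}.$$
\end{proposition}

\begin{proof}
We use the following bound for the Sylvester equation \cite{BDM}, \cite[Section VII.2]{B}. If the spectra of symmetric matrices $M_1,M_2$ are at distance at least $d>0$, then $\|Z\|\le\frac\pi{2d}\|M_1Z-ZM_2\|$ for every $Z$.

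Lemma \ref{lem:values} with $s=\sigma/4$ gives $|\sigma_i'-\sigma_i|\le\delta/2$ for $i\in S$. So these $\sigma_i'$ are at distance at least $\delta/2$ from the spectrum of $H$ on the range of $Q$. Since $\delta\le\sigma$, they are also at distance at least $\sigma/2$ from its spectrum on the range of $I-\Pi$, which is nonpositive.

Let $Z$ have columns $w_i'$, $i\in S$, and let $\Lambda:=\operatorname{diag}(\sigma_i')_{i\in S}$. Then $Z\Lambda-HZ=XZ$. Put $a:=\|QZ\|$ and $b:=\|(I-\Pi)Z\|$. Multiply the equation by $Q$ and by $I-\Pi$, and write $Z=PZ+QZ+(I-\Pi)Z$ on its right side. The Sylvester bound gives
\begin{align*}
a&\le\frac4\delta\big(\|QXP\|+\|QXQ\|a+\|XQ\|b\big),\\
b&\le\frac4\sigma\big(\|XP\|+\|XQ\|a+\|X\|b\big).
\end{align*}
By \eqref{eq:small},
$$a\le\frac5\delta\big(\|QXP\|+\|XQ\|b\big),\qquad b\le\frac5\sigma\big(\|XP\|+\|XQ\|a\big).$$
Substituting the second inequality into the first and using \eqref{eq:small} again, we obtain
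$$a\le\frac{5\|QXP\|}\delta+\frac{25\|XP\|\|XQ\|}{\sigma\delta}+\frac a4,\qquad b\le\frac{5\|XP\|}\sigma+\frac a{20}.$$
By \eqref{eq:dilate}, the sine is at most $2(a+b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subspace}\textup{(i)}]
Let $\Omega$ be the event in the statement, and suppose that $\Prob(\Omega)\ge\eps$. By Lemma \ref{lem:block} and Fact \ref{fact:point}, at some point of $\Omega$ the six norms
$$\|\Pi X\Pi\|,\quad\|X\|,\quad\|X\Pi\|,\quad\|QXP\|,\quad\|XP\|,\quad\|XQ\|$$
are at most an absolute constant times
$$\kappa(r,r),\quad\kappa(n,n),\quad\kappa(r,n),\quad\kappa(k,r-k),\quad\kappa(k,n),\quad\kappa(r-k,n),$$
respectively. Each norm is also at most $\|E\|$. For $c$ small, $\hat\Theta\le c$ therefore implies \eqref{eq:small}, and Proposition \ref{prop:det} gives $\sin\angle(V_S,V_S')\lesssim\hat\rho$ at this point. For $C$ large this contradicts the definition of $\Omega$. The bound on $\cR_S(A)$ follows because $\hat\Theta\le\Theta$ and $\hat\rho\le\rho$.
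\end{proof}

\begin{remark}
Lemma \ref{lem:values} also yields, for $j\le r$ with $\sigma_j'>0$,
$$\sigma_j'\le\sigma_j+\|U_r^\T EV_r\|+2\|E\|^2/\sigma_j'.$$
Indeed, $\|\Pi X\Pi\|\le\|U_r^\T EV_r\|$. Take $s=\sigma_j'/2$ if $\sigma_j'>2\|E\|$, and use Weyl's inequality otherwise. Thus the factors $\sqrt j$ and $j$ in the singular value bound of \cite{OVW} can be removed, as conjectured there. Compare \cite[Theorem 6]{EBW}.
\end{remark}

Theorem \ref{thm:interval} rests on a deterministic bound that sees every scale of the spectrum. Fix $k<n$ with $\delta:=\delta_k>0$, and put $\mu:=\mu_k$ and $D:=|H-\mu I|$. Then $D\succeq\frac\delta2I$. For $\nu\ge0$, let $t_\nu:=2^\nu\delta$, let $\Pi_\nu$ be the spectral projection of $D$ for $[0,t_\nu]$, and set
$$\omega_\nu:=\|\Pi_\nu X\Pi_\nu\|,\qquad F_q:=\sum_{\nu\ge0}\omega_\nu^2/t_\nu^q.$$

\begin{proposition}\label{prop:scales}
For all $A$ and $E$, $\ \sin\angle(V_{[k]},V'_{[k]})\le8\sqrt{F_2}+64F_1/\delta$.
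\end{proposition}

\begin{proof}
We may assume that $64F_1/\delta\le1$. Let $Q_\nu:=\Pi_\nu-\Pi_{\nu-1}$, where $\Pi_{-1}:=0$. On the range of $Q_\nu$ we have $D\succeq\frac12t_\nu I$.

Any matrix $M$ equals $\sum_\nu Q_\nu M\Pi_\nu+\sum_\nu\Pi_{\nu-1}MQ_\nu$. The terms of the first sum have orthogonal ranges, and so do the transposes of the terms of the second. Hence
\begin{equation}\label{eq:tri}
\|M\|^2\le4\sum_\nu\max\{\|Q_\nu M\Pi_\nu\|,\|\Pi_\nu MQ_\nu\|\}^2.
\end{equation}
For $W:=D^{-1/2}XD^{-1/2}$ the maximum is at most $2\omega_\nu/\sqrt{t_\nu\delta}$. Thus $\|W\|^2\le16F_1/\delta\le1/4$.

Let $J:=\operatorname{sgn}(H-\mu I)$. The matrix $H+sX-\mu I=D^{1/2}(J+sW)D^{1/2}$ is invertible for $0\le s\le1$. So $H+X$, like $H$, has exactly $k$ eigenvalues above $\mu$. Put $P:=P_{[k]}$, $P':=P'_{[k]}$ and
$$G_t:=(H-\mu+\mathrm it)^{-1},\qquad G_t':=(H+X-\mu+\mathrm it)^{-1}.$$
Since $\mathrm{p.v.}\int_\R(x+\mathrm it)^{-1}dt=\pi\operatorname{sgn}x$, the resolvent identity gives
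$$P'-P=-\frac1{2\pi}\int_\R G_tXG_t\,dt+\frac1{2\pi}\int_\R G_tXG_t'XG_t\,dt.$$

In an eigenbasis of $H$, with eigenvalues $\lambda_i$, the first term has entry $X_{ij}/|\lambda_i-\lambda_j|$ if $\mu$ separates $\lambda_i$ from $\lambda_j$, and $0$ otherwise. It therefore equals $L+L^\T$, where
$$L:=\int_0^\infty e^{-sD}PX(I-P)e^{-sD}\,ds.$$
For $M=L$ the maximum in \eqref{eq:tri} is at most $2\omega_\nu/t_\nu$. So $\|L+L^\T\|=\|L\|\le4\sqrt{F_2}$.

For the second term, note that $J+\mathrm itD^{-1}$ is normal with eigenvalues of modulus at least $1$. Hence $D^{1/2}G_t'D^{1/2}=(J+\mathrm itD^{-1}+W)^{-1}$ has norm at most $2$. For real unit vectors $x,y$ it follows that
$$|x^\T G_tXG_t'XG_ty|\le2\|W\|^2\,\|D^{1/2}G_tx\|\,\|D^{1/2}G_ty\|.$$
As $\int_\R d/(d^2+t^2)\,dt=\pi$ for $d>0$, we have $\int_\R\|D^{1/2}G_tx\|^2dt=\pi$. By the Cauchy--Schwarz inequality, the second term has norm at most $\|W\|^2$. Thus $\|P'-P\|\le4\sqrt{F_2}+16F_1/\delta$, and \eqref{eq:dilate} completes the proof.
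\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:interval}]
Suppose that $\Omega:=\{\sin\angle(V_S,V_S')\ge t\}$ has probability at least $\eps$. Let $k\in\partial S$. Since $\sigma_i+\mu_k\ge|\sigma_i-\mu_k|$, the rank of $\Pi_\nu$ is at most $2N(t_\nu)$. Lemma \ref{lem:block}, \eqref{eq:F1} and \eqref{eq:integral} give $\E_\Omega F_q\lesssim T_q(f)$.

By Fact \ref{fact:point} and Proposition \ref{prop:scales}, at some point of $\Omega$ we have $\sin\angle(V_{[k]},V'_{[k]})\lesssim\rho_k$ for all $k\in\partial S$. Now $P_{V_S}=P_{V_{[l]}}-P_{V_{[j-1]}}$, and likewise for $V_S'$. Therefore $t\lesssim\sum_{k\in\partial S}\rho_k$.
\end{proof}

\section{The concentration property and the lower bounds}\label{sec:conc}

We first verify the factors listed in the introduction.

\begin{proof}[Proof of Lemma \ref{lem:table}]
On the positive integers, each $f^2$ and $g^2$ agrees with a nonnegative nondecreasing concave function on $[0,\infty)$. Resetting the value at $0$ to zero can only raise the first increment. So $f$ and $g$ are weights.

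For \eqref{eq:F1}, evaluate \eqref{eq:kappa} at $p=a+\tau$ in (a), at $p=b+\tau$ in (b) and (e), at $p=\tau$ in (c), and at $p=p_0$ in (d). Use $\eps^{-1/p}\le e$ for $p\ge\tau$.

In (d), \eqref{eq:F2} holds with constant $p_0+1$. In the other cases put $h:=1+2\tau/p$, so that $\lceil p\rceil+\tau\le hp$. Then
$$f(\lceil p\rceil)g(\lceil p\rceil)\le\psi(hp)\le h^s\psi(p),$$
where $s=1/\gamma$ in (c) and $s=1$ otherwise. Finally, $h^s\le C_se^{\tau/p}\le eC_s\eps^{-1/p}$, where $C_s$ depends only on $s$.
\end{proof}

We now construct the extremal noise. For $x\in\R^n$, let $[x]_p$ be the Euclidean norm of the $\lceil p\rceil$ coordinates of largest modulus (all coordinates if $p\ge n$). This is a norm. Let $x_S$ be the restriction of $x$ to $S$. Call a pair $(x,y)$ \emph{admissible} if
$$[x]_p\,[y]_p\le\tfrac1{50}\,\eps^{-1/p}\psi(p)\qquad\text{for all }p\ge2,$$
and write $Y(x,y):=xy^\T+yx^\T$.

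\begin{lemma}\label{lem:signs}
Let $(x,y)$ be admissible, and let $w$ be a unit eigenvector of $\Sigma+Y(x,y)$. There is a $\psi$-concentrated $E$ with mean zero such that, with probability at least $\eps$,
$$\sin\angle(V_S,V_S')\ge\min\{\|w_S\|,\|w_{S^c}\|\}.$$
If $1\in S$ and the eigenvalue of $w$ has the largest modulus, the right side can be replaced by $\|w_{S^c}\|$.
\end{lemma}

\begin{proof}
Let $Y:=Y(x,y)$, and let $\Gamma$ be a diagonal matrix of independent uniform signs. For a unit vector $u$, split $u^\T\Gamma x$ into the $\lceil p\rceil$ terms with largest $|x_i|$ and the rest. The first part is at most $[x]_p$ in modulus. In the second part $|x_i|\le[x]_p/\sqrt p$, so its $L^p$ norm is at most $[x]_p$ by Khintchine's inequality. Thus $\|u^\T\Gamma x\|_p\le2[x]_p$. By H\"older's inequality and $[x]_{2p}\le\sqrt2[x]_p$,
$$\|u^\T\Gamma Y\Gamma v\|_p\le8[x]_{2p}[y]_{2p}\le16[x]_p[y]_p$$
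for all unit vectors $u,v$.

To break ties, take an orthonormal eigenbasis of $\Sigma+Y$ containing $w$. Choose $Y_0$ diagonal in this basis, with $\|Y_0\|\le\psi(2)/2$, so that the eigenvalues of $M:=\Sigma+Y+Y_0$ have distinct moduli. In the second case of the lemma, arrange that $w$ still belongs to the largest modulus.

Let $\chi$ be independent of $\Gamma$, equal to $\pm1$ with probability $\eps$ each and to $0$ otherwise. Set
$$E:=\chi\,U\Gamma(Y+Y_0)\Gamma V^\T.$$
Then $\E E=0$, and for unit vectors $u,v$,
$$\|u^\T Ev\|_p\le(2\eps)^{1/p}\big(16[x]_p[y]_p+\psi(2)/2\big)\le\Big(\frac{16\sqrt2}{50}+\frac12\Big)\psi(p)\le\psi(p).$$
When $\chi=1$ we have $A+E=U\Gamma M\Gamma V^\T$, so $V\Gamma w=\pm v_i'$ for some $i$. Apply $P_{V_S}-P_{V_S'}$ to this vector. The result has norm $\|w_{S^c}\|$ if $i\in S$, and $\|w_S\|$ otherwise. In the second case of the lemma, $i=1\in S$.
\end{proof}

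\begin{lemma}\label{lem:perron}
Let $e$ be a unit vector with $\Sigma e=\lambda e$, and let $s,\delta>0$. Let $J\subset[n]$ satisfy $\sigma_i\le\lambda-\delta$ for $i\in J$, and put $R:=\operatorname{diag}(|\lambda-\sigma_i|^{-1})_{i\in J}$. Let $x,y$ be nonnegative vectors supported on $J$.
\begin{enumerate}
\item[(i)] If $(x^\T Rx)(s^2/\delta+y^\T Ry)\le1/16$, then $\Sigma+Y(x,se+y)$ has an eigenvector $e+z$, where $z$ is supported on $J$, $\|z\|\le1/2$, and entrywise
$$z\ge\frac s4\big(Rx+(x^\T Rx)Ry\big).$$
If instead $\sigma_i\ge\lambda+\delta$ on $J$, the same holds for $\Sigma+Y(-x,se+y)$.
\item[(ii)] If $(x^\T Rx)(y^\T Ry)>1$, then $\Sigma+Y(x,y)$ has an eigenvalue greater than $\lambda$. If in addition $(x,y)$ is admissible and $\sigma_1=\dots=\sigma_k=\lambda$, then $\cR_{[k]}(A)=1$, and the supremum is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Y:=Y(x,se+y)$. The vector $e$ and the coordinate vectors $e_i$, $i\in J$, form an orthonormal basis of an invariant subspace of $M:=\Sigma-\lambda I+Y$. We work in this subspace. The off-diagonal entries of $M$ in this basis are nonnegative. By the Perron--Frobenius theorem, its largest eigenvalue $h$ has an eigenvector $ae+z$ with $a\ge0$ and $z\ge0$.

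We have $h\ge e^\T Me=0$. With $G:=((\lambda+\delta)I-\Sigma)^{-1}$,
$$\|G^{1/2}YG^{1/2}\|\le2\sqrt{(x^\T Rx)(s^2/\delta+y^\T Ry)}\le1/2.$$
Thus $Y\preceq G^{-1}$, which means that $h\le\delta$.

On $J$ the eigenvector equation reads
\begin{equation}\label{eq:perron}
(hI+R^{-1})z=(sa+y^\T z)x+(x^\T z)y.
\end{equation}
Put $b:=\|R^{-1/2}z\|$. The inner product of \eqref{eq:perron} with $z$ gives $b^2\le sab\sqrt{x^\T Rx}+b^2/2$. Hence $b\le2sa\sqrt{x^\T Rx}\le a\sqrt\delta/2$, and $\|z\|\le b/\sqrt\delta\le a/2$. In particular $a>0$, and we normalize so that $a=1$.

Since $h\le\delta$, we have $(hI+R^{-1})^{-1}\ge R/2$ entrywise. By \eqref{eq:perron}, $z\ge\frac12\big(sRx+(x^\T z)Ry\big)$. This implies $x^\T z\ge\frac s2x^\T Rx$, and the stated bound follows. For the last assertion, apply the same argument to $-\Sigma$.

(ii) On $\R^J$, the largest eigenvalue of $R^{1/2}Y(x,y)R^{1/2}$ is
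$$x^\T Ry+\sqrt{(x^\T Rx)(y^\T Ry)}>1.$$
So $Y(x,y)-R^{-1}$ has a positive eigenvalue, which is the first claim. Under the additional assumptions, $e_1,\dots,e_k$ are eigenvectors of $\Sigma+Y(x,y)$ with eigenvalue $\lambda$. An eigenvector for an eigenvalue of largest modulus is orthogonal to them, and Lemma \ref{lem:signs} applies.
\end{proof}

Below we apply Lemma \ref{lem:signs} to $w=(e+z)/\|e+z\|$, noting that $\|e+z\|\le2$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Take $e=e_1$, $J=\{2,\dots,n\}$, $\delta=d_1$, $s=g(1)$ and $c_0:=1/(100K)$. Define
$$x_{i+1}:=c_0\sqrt{\Delta_f(i)},\qquad y_{i+1}:=\sqrt{\Delta_g(i)}\qquad(1\le i<n).$$
The increments are nonincreasing, so $[x]_p\le c_0f(\lceil p\rceil)$ and $[y]_p\le[se+y]_p\le2g(\lceil p\rceil)$. By \eqref{eq:F2}, both $(x,y)$ and $(x,se+y)$ are admissible. Moreover,
\begin{gather*}
x^\T Rx=c_0^2T_1(f),\qquad s^2/\delta\le y^\T Ry=T_1(g),\\
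\|Rx\|^2=c_0^2T_2(f),\qquad\|Ry\|^2=T_2(g).
\end{gather*}
If $\Theta\le1$, then Lemma \ref{lem:perron}(i) applies. As $Rx$ and $Ry$ are nonnegative, it gives $\cR_{\{1\}}(A)\ge\|z\|/2\gtrsim\rho$. If $\Theta>c_0^{-2}$, then Lemma \ref{lem:perron}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subspace}\textup{(ii)}]
Call a nonnegative unit vector \emph{flat} if it is constant on its support. If $\xi$ is flat with support of size at least $a/2$, then $[\xi]_p^2\le\min\{1,3p/a\}\le4/(1+a/p)$. So for flat $\xi,\zeta$ with supports of size at least $a/2$ and $b/2$,
\begin{equation}\label{eq:flat}
\kappa(a,b)\,[\xi]_p[\zeta]_p\le4\eps^{-1/p}\psi(p).
\end{equation}
Let $e,e',e''$ be flat on $[k]$, $[r]\setminus[k]$ and $[n]\setminus[r]$, respectively. Take $\lambda=\sigma$ and $J=[n]\setminus[k]$, so that $Re'=e'/\delta$ and $Re''=e''/\sigma$. With $c_0:=1/400$, every pair used below is admissible by \eqref{eq:flat}.

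Suppose that $\Theta\le1$. We apply Lemma \ref{lem:perron}(i) twice; both times the product in its hypothesis is at most $2c_0^2$. The choice $x=e'$, $s=c_0\kappa(k,r-k)$, $y=0$ gives
$$\cR_S(A)\gtrsim\kappa(k,r-k)/\delta.$$
The choice $x=e''$, $s=c_0\kappa(k,n)$, $y=c_0\kappa(r-k,n)e'$ gives
$$\cR_S(A)\gtrsim\frac{\kappa(k,n)}\sigma+\frac{\kappa(k,n)\kappa(r-k,n)}{\sigma\delta}.$$
Together these show that $\cR_S(A)\gtrsim\rho$.

Now suppose that $k\le r/2$, so that $e'$ has support of size at least $r/2$. Consider the pairs
$$(e',c_0\kappa(r,r)e'),\qquad(e'',c_0\kappa(n,n)e''),\qquad(e'',c_0\kappa(r,n)e').$$
For these, $(x^\T Rx)(y^\T Ry)$ equals $c_0^2$ times $\kappa(r,r)^2/\delta^2$, $\kappa(n,n)^2/\sigma^2$ and $\kappa(r,n)^2/(\sigma\delta)$, respectively. If $\Theta\ge C$, one of the three products exceeds $1$, and Lemma \ref{lem:perron}(ii) applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:interval}]
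Write $\cR:=\cR_S(A)$. For $k\in\partial S$ put
$$T_q^-(k):=\sum_{i>k}\frac{\Delta_f(i-k)}{(\sigma_k-\sigma_i)^q},\qquad T_q^+(k):=\sum_{i\le k}\frac{\Delta_f(k+1-i)}{(\sigma_i-\sigma_{k+1})^q}.$$
Each distance in these sums is at most $2|\sigma_i-\mu_k|$. So the counting functions of the corresponding lists satisfy $N(t)\le N^-(2t)+N^+(2t)$. Since $f^2$ is subadditive, the identity in \eqref{eq:integral} gives $T_q(f)\le4(T_q^-(k)+T_q^+(k))$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\cR\gtrsim\min\{1,T_1^\pm(k)/\delta_k\},\qquad\cR^2\gtrsim\min\{1,T_2^\pm(k)\}\qquad(k\in\partial S).
\end{equation}

Consider the minus sign. Take $e=e_k$, $J=\{k+1,\dots,n\}$, $\delta=\delta_k$, $s=1$, $y=e_{k+1}$ and
$$x_i:=t\sqrt{\Delta_f(i-k)}\quad(i>k),\qquad t^2:=\min\Big\{c_0^2,\frac{\delta_k}{32T_1^-(k)}\Big\},$$
where $c_0:=1/(100K)$. The pair $(x,e+y)$ is admissible by \eqref{eq:F2}, and the hypothesis of Lemma \ref{lem:perron}(i) holds. We obtain an eigenvector $e_k+z$ with
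$$z_{k+1}\ge\frac{t^2T_1^-(k)}{4\delta_k},\qquad z_i\ge\frac{t\sqrt{\Delta_f(i-k)}}{4(\sigma_k-\sigma_i)}\quad(i>k).$$
Exactly one of $k,k+1$ lies in $S$. Hence $\cR\ge z_{k+1}/2$, which proves the first bound in \eqref{eq:goal}. If $t<c_0$ for some $k\in\partial S$, this shows that $\cR\gtrsim1$, and we are done. So assume that $t=c_0$ for all $k\in\partial S$.

If $k=l$, then $k\in S$ and $J\subset S^c$, so $\cR^2\gtrsim T_2^-(l)$. If $k=j-1$, then $k\notin S$, and $\cR^2\gtrsim\|z_S\|^2$. This controls the terms of $T_2^-(j-1)$ with $i\le l$. The remaining terms, if there are any, sum to at most $T_2^-(l)$, because $\Delta_f(i-j+1)\le\Delta_f(i-l)$ and $\sigma_{j-1}\ge\sigma_l$. This proves the second bound in \eqref{eq:goal}.

For the plus sign, reverse the order of the indices. That is, use the last assertion of Lemma \ref{lem:perron}(i) with $e=e_{k+1}$, $J=[k]$ and $y=e_k$, and exchange the roles of the two ends of $S$.
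\end{proof}

\section{An application: Matrix recovery with hidden factors}\label{sec:app}

O'Rourke, Vu and Wang used their bounds to recover a prescribed row or column of a matrix from noise with independent bounded entries. Their projection method now works without either assumption. Let $a$ be a prescribed row of $A$ and $\tilde a$ the same row of $A+E$, both written as column vectors. Then $P_{V_S}a$ is the corresponding row of $\sum_{i\in S}\sigma_iu_iv_i^\T$, and $P_{V_S'}\tilde a$ can be computed from the data.

\begin{theorem}\label{thm:recovery}
In the setting of Theorem \ref{thm:subspace}, let $E$ be $\psi$-concentrated and let $\Theta\le c$. Then, with probability at least $1-2\eps$,
$$\|P_{V_S'}\tilde a-P_{V_S}a\|\lesssim\kappa(1,k)+\rho\,\big(\|a\|+\kappa(1,n)\big).$$
\end{theorem}

\begin{proof}
The left side is at most $\|P_{V_S}(\tilde a-a)\|+\|\tilde a\|\sin\angle(V_S,V_S')$. By Lemma \ref{lem:block} and Fact \ref{fact:point}, every event of probability at least $\eps$ contains a point at which
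$$\|P_{V_S}(\tilde a-a)\|\le C\kappa(1,k)\quad\text{and}\quad\|\tilde a-a\|\le C\kappa(1,n).$$
So these two bounds hold together with probability at least $1-\eps$. Theorem \ref{thm:subspace}(i) controls the sine.
\end{proof}

As an example, suppose that the data are contaminated by $m$ hidden factors:
$$E=\frac1{\sqrt m}\sum_{i=1}^m\xi_i\zeta_i^\T,\qquad r\le m\le n,$$
where the $\xi_i,\zeta_i$ are independent standard Gaussian vectors. The entries of $E$ are uncorrelated with variance one, but $\|E\|$ has order $n/\sqrt m$.

For unit vectors $u,v$, the variable $u^\T Ev$ is distributed as $\eta_0\|\eta\|/\sqrt m$, with independent standard Gaussians $\eta_0\in\R$ and $\eta\in\R^m$. So $E$ has profile (e) of Lemma \ref{lem:table}, up to a constant factor. For fixed $\eps$, this gives $\kappa(a,b)=O(\sqrt a)$ when $1\le b\le\min\{a,r\}$, and $\kappa(n,n)=O(n/\sqrt m)$.

Theorem \ref{thm:subspace} now gives the following. The first and third terms of $\Theta$ need no hypothesis, since the bound is trivial unless they are small.

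\begin{corollary}
For each $\eps>0$ there is $C_0$ such that the following holds for this noise and every $S$ as in Theorem \ref{thm:subspace}. If $\sigma\ge C_0n/\sqrt m$, then with probability at least $1-\eps$,
$$\sin\angle(V_S,V_S')\le C_0\left(\frac{\sqrt r}\delta+\frac{\sqrt n}\sigma+\frac n{\sigma\delta}\right).$$
\end{corollary}

The last two terms are smaller than those of \eqref{eq:ovw} by factors of order $\sqrt{n/m}$ and $n/m$. Once the signal exceeds a constant multiple of the norm of the noise, the bound no longer depends on the number of factors.

\end{document}
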